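\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pj}{\mathbf P}

\begin{document}
\title{A Short Proof of Linear Convergence for an Inexact Variance-Reduced Method for Stochastic Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alizadeh, Otero and Jalilzadeh proved a linear convergence bound for a projection method with growing batches and inexact projections, applied to strongly monotone stochastic quasi-variational inequalities. We prove a slightly stronger bound by one short induction. The argument does not rewrite the problem as a fixed-point equation, unroll a recursion, or sum a series. Separately, we show that the same method converges linearly when the constraint set moves faster than their theorem allows.
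\end{abstract}

\section{INTRODUCTION}
Variational inequalities are a standard model for equilibria in games and networks \cite{FP}. When the feasible set changes with the decision and the operator can only be sampled, the model becomes a stochastic quasi-variational inequality (SQVI). Its solutions are the points $x^*\in K(x^*)$ with
\begin{equation}\label{sqvi}
\langle F(x^*),y-x^*\rangle\ge 0\qquad\text{for all } y\in K(x^*).
\end{equation}
Here $F(x)=\E[G(x,\xi)]$ maps $\R^n$ to itself, and each $K(x)\subseteq\R^n$ is nonempty, closed and convex.

For deterministic strongly monotone problems, existence and uniqueness were studied in \cite{NO,NS,W}, and linear rates were obtained in \cite{NS,MJN}. The stochastic case was treated by Alizadeh, Otero and Jalilzadeh \cite{AOJ}, whose method is Algorithm~\ref{alg} below. An extragradient version under quadratic growth followed in \cite{AJ}. This note gives a simpler proof of the main theorem of \cite{AOJ}.

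\subsection{The Theorem and Existing Proofs}
Let $\mu,L,\nu,\gamma$ be the problem constants of Section~\ref{sec:ass}, $\eta$ the stepsize, and $\alpha$ the relaxation parameter. Put
\begin{equation}\label{const}
\theta\triangleq\sqrt{1+L^2\eta^2-2\eta\mu},\qquad \beta\triangleq\gamma+\theta,\qquad q\triangleq\alpha(1-\beta).
\end{equation}
The setting of \cite{AOJ} is $\gamma+\sqrt{1-\mu^2/L^2}<1$. Theorem~1 of that paper takes $\alpha\in(0,1)$, batch sizes $N_k=\lceil\rho^{-2k}\rceil$ with $\rho>1-q$, and
\begin{equation}\label{window}
\Big|\eta-\frac{\mu}{L^2}\Big|<\frac{\sqrt{\mu^2-L^2(2\gamma-\gamma^2)}}{L^2}.
\end{equation}
With $e_k$ the error in the $k$th projection, its conclusion is
\begin{equation}\label{old}
\E\|x_T-x^*\|\le\rho^T\|x_0-x^*\|+\alpha\eta\nu\rho^{T-1}+\frac{\alpha\eta\nu\rho^T}{\rho+q-1}+\alpha\sum_{k=0}^{T-1}\rho^{T-1-k}\,\E\|e_k\|.
\end{equation}
In \cite{AOJ} the numbers $\|e_k\|$ are treated as deterministic and appear without an expectation. We write $\E\|e_k\|$, as in \cite{AJ}, which covers that case as well as random errors.

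The two proofs of such a bound that we know, \cite[Theorem 1]{AOJ} and \cite[Theorem 1 and Corollary 1]{AJ}, have the same three stages.
\begin{itemize}
\item[(i)] The solution is written as a fixed point of a projected step. This identity and the nonexpansiveness of projections lead to a pathwise recursion for the error.
\item[(ii)] The recursion is unrolled back to $x_0$ into sums of products, in the manner of Ostrowski's stability theorem for contractions \cite{O}.
\item[(iii)] Expectations are taken term by term. The sampling errors form a convolution of two geometric sequences, which is summed and compared with $\rho^T$.
\end{itemize}

\subsection{Contributions}
Our proof removes stages (ii) and (iii). The bound $R_k$ to be proved is large enough that the new sampling error contributes at most $(\rho+q-1)R_k$. The inherited error contributes at most $(1-q)R_k$. These add up to $\rho R_k$, so earlier sampling errors never have to be tracked. Stage (i) is shortened to testing \eqref{sqvi} at one point. The outcome, Theorem~\ref{main}, implies \eqref{old} for all parameters allowed in \cite{AOJ}.

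The original proof is already elementary, and what we save is steps; the tools are known. Induction with a constant defined as a maximum is used for gradient methods with growing samples in \cite{BCNW} and \cite[Theorem 5.1]{BCN}; see also \cite{FS}. Adding two variational inequalities, and the constant $\theta$, are classical \cite{LS}. Our test point also occurs in \cite{AOJ}, as an intermediate term in a triangle inequality.

Section~\ref{sec:conv} contains the proof. Section~\ref{sec:range}, on which that proof does not depend, improves $\gamma+\theta$ to $\sqrt{\gamma^2+\theta^2}$. Section~\ref{sec:end} concludes.

\subsection{Assumptions}\label{sec:ass}
{\bf Notations.} The norm is Euclidean, and $\Pj_A[u]$ is the point of a nonempty closed convex set $A$ nearest to $u$. We write $S(x)\triangleq x-\eta F(x)$. The sampling error at step $k$ is $w_k\triangleq\frac1{N_k}\sum_{j=1}^{N_k}G(x_k,\xi_{j,k})-F(x_k)$.

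\begin{assumption}\label{a1}
There are $0<\mu\le L$ such that, for all $x,z\in\R^n$,
\[
\langle F(x)-F(z),x-z\rangle\ge\mu\|x-z\|^2,\qquad \|F(x)-F(z)\|\le L\|x-z\|.
\]
\end{assumption}

\begin{assumption}\label{a2}
There is $\nu>0$ such that $\E\|w_k\|^2\le\nu^2/N_k$ for all $k\ge0$.
\end{assumption}

\begin{assumption}\label{a3}
There is $\gamma\ge0$ such that $\|\Pj_{K(x)}[u]-\Pj_{K(z)}[u]\|\le\gamma\|x-z\|$ for all $x,z,u\in\R^n$.
\end{assumption}

Assumption~\ref{a2} follows from the conditional variance bound of \cite{AOJ} by taking expectations. Assumption~\ref{a3} is the hypothesis that defines $\gamma$ in \cite[Proposition 1]{AOJ}. That paper also assumes conditionally centered errors and bounded sets $K(x)$; we need neither.

\section{CONVERGENCE ANALYSIS}\label{sec:conv}
We start with two textbook facts, each obtained by expanding a square.

\begin{lemma}\label{basic}
{\rm (a)} Let $A$ be closed and convex, and let $p\in A$. Then $p=\Pj_A[u]$ if and only if $\langle u-p,p-y\rangle\ge0$ for all $y\in A$.

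{\rm (b)} Under Assumption~\ref{a1}, $S$ is $\theta$-Lipschitz for every $\eta>0$.
\end{lemma}
\begin{proof}
(a) Moving from $p$ to $p+s(y-p)$ changes the squared distance to $u$ by $2s\langle u-p,p-y\rangle+s^2\|y-p\|^2$. This is nonnegative for all $s\in(0,1]$ exactly when the inner product is nonnegative.

(b) With $d=x-z$ and $f=F(x)-F(z)$, we have $\|d-\eta f\|^2=\|d\|^2-2\eta\langle f,d\rangle+\eta^2\|f\|^2\le\theta^2\|d\|^2$.
\end{proof}

The existence of $x^*$ is quoted in \cite{AOJ} from Noor and Oettli \cite{NO}. We include the usual argument for completeness. The proof of Theorem~\ref{main} does not use it.

\begin{proposition}\label{exist}
If Assumptions~\ref{a1} and \ref{a3} hold and $\beta<1$ for some $\eta>0$, then \eqref{sqvi} has exactly one solution.
\end{proposition}
\begin{proof}
For $p=\Pj_A[u]$ and $r=\Pj_A[v]$, two uses of Lemma~\ref{basic}(a) give $\|p-r\|^2\le\langle u-v,p-r\rangle$, so $\Pj_A$ is $1$-Lipschitz. By Assumption~\ref{a3} and Lemma~\ref{basic}(b), the map $\Phi(x)\triangleq\Pj_{K(x)}[S(x)]$ is then $\beta$-Lipschitz. Its fixed points are the solutions of \eqref{sqvi}, by Lemma~\ref{basic}(a). Banach's fixed point theorem finishes the proof.
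\end{proof}

\begin{algorithm}[htbp]
\caption{Inexact-VR-SQVI \cite{AOJ}}\label{alg}
{\bf Input:} $x_0\in\R^n$, $\eta>0$, $\alpha\in(0,1]$, positive integers $N_k$.\\
{\bf for} $k=0,\dots,T-1$ {\bf do}\\
(1) sample $u_k=x_k-\frac{\eta}{N_k}\sum_{j=1}^{N_k}G(x_k,\xi_{j,k})=S(x_k)-\eta w_k$;\\
(2) project approximately: $y_k=\Pj_{K(x_k)}[u_k]+e_k$;\\
(3) set $x_{k+1}=(1-\alpha)x_k+\alpha y_k$.\\
{\bf Output:} $x_T$.
\end{algorithm}

Since $1-q=1-\alpha+\alpha\beta\ge0$, every $\rho>1-q$ is positive. We may take each $\E\|e_k\|$ to be finite, as any bound containing an infinite one is trivial.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $x^*$ solve \eqref{sqvi}. Run Algorithm~\ref{alg} with $N_k\ge\rho^{-2k}$, where $\rho>1-q$, and put $c\triangleq\alpha\eta\nu/(\rho+q-1)$. Then for every $T\ge0$,
\begin{equation}\label{new}
\E\|x_T-x^*\|\le R_T\triangleq\rho^T\max\{\|x_0-x^*\|,c\}+\alpha\sum_{k=0}^{T-1}\rho^{T-1-k}\,\E\|e_k\|.
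\end{equation}
\end{theorem}
\begin{proof}
The case $T=0$ is clear. Assume \eqref{new} for $T=k$, and let $p=\Pj_{K(x^*)}[u_k]$. Both $p$ and $x^*$ lie in $K(x^*)$, so Lemma~\ref{basic}(a) and \eqref{sqvi} give
\[
0\le\langle u_k-p+\eta F(x^*),\,p-x^*\rangle=\langle u_k-S(x^*),\,p-x^*\rangle-\|p-x^*\|^2.
\]
Hence $\|p-x^*\|\le\|u_k-S(x^*)\|\le\theta\|x_k-x^*\|+\eta\|w_k\|$. By Assumption~\ref{a3}, $y_k$ is within $\gamma\|x_k-x^*\|+\|e_k\|$ of $p$, so
\begin{equation}\label{step}
\|y_k-x^*\|\le\beta\|x_k-x^*\|+\eta\|w_k\|+\|e_k\|.
\end{equation}
Assumption~\ref{a2} gives $\E\|w_k\|\le\nu\rho^k$. Since $c\rho^k\le R_k$, this yields $\alpha\eta\,\E\|w_k\|\le(\rho+q-1)R_k$. Therefore
\[
\E\|x_{k+1}-x^*\|\le(1-\alpha)R_k+\alpha\beta R_k+(\rho+q-1)R_k+\alpha\E\|e_k\|=\rho R_k+\alpha\E\|e_k\|=R_{k+1}.\qedhere
\]
\end{proof}

The rate and the sample complexity follow as in \cite{AOJ}.

\begin{corollary}\label{cor}
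In Theorem~\ref{main}, let $\rho<1$ and $N_k=\lceil\rho^{-2k}\rceil$. Suppose that $t_k$ steps of an inner solver ensure $\|e_k\|^2\le C/t_k^2$, and take $t_k\ge(k+1)\log^2(k+2)\,\rho^{-k}$. Put
\[
M\triangleq\max\{\|x_0-x^*\|,c\}+\frac{\alpha\sqrt C}{\rho}\sum_{k=0}^\infty\frac1{(k+1)\log^2(k+2)}<\infty.
\]

{\bf (i)} For all $T\ge0$, $\E\|x_T-x^*\|\le M\rho^T$.

{\bf (ii)} For $0<\epsilon<M$, at most $2M^2/((1-\rho^2)\epsilon^2)$ samples suffice to reach $\E\|x_T-x^*\|\le\epsilon$.
\end{corollary}
\begin{proof}
{\bf (i)} Insert $\|e_k\|\le\sqrt C/t_k$ into \eqref{new}.

{\bf (ii)} Let $T$ be least with $M\rho^T\le\epsilon$. Then $\rho^{-(T-1)}<M/\epsilon$, and $N_k\le2\rho^{-2k}$ gives $\sum_{k<T}N_k\le2\rho^{-2(T-1)}/(1-\rho^2)$.
\end{proof}

\begin{remark}[{\bf Recovering the original theorem}]
Bounding the maximum in \eqref{new} by a sum gives \eqref{old}, even without the term $\alpha\eta\nu\rho^{T-1}$. (That term is also absent from the bound in \cite{AJ}.) The requirement on $N_0$ holds for any batch size. Finally,
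\begin{equation}\label{square}
\theta^2=L^2(\eta-\mu/L^2)^2+1-\mu^2/L^2,
\end{equation}
so \eqref{window} says that $\theta^2<(1-\gamma)^2$. As $\gamma<1$ in \cite{AOJ}, this means $\beta<1$, and it forces $\eta>0$. Thus Proposition~\ref{exist} supplies the unique solution, and Theorem~\ref{main} applies to it. Condition \eqref{window} serves only to provide $x^*$ and to permit $\rho<1$.
\end{remark}

\subsection{A Larger Range for $\gamma$}\label{sec:range}
The induction uses the geometry of the problem only through \eqref{step}, so a better constant there improves the theorem at once. The next lemma shows that the motion of the set and the motion of the point add in squares. We have not found it in the literature.

\begin{lemma}\label{pyth}
Let $A,B\subseteq\R^n$ be nonempty, closed and convex, with $\|\Pj_A[z]-\Pj_B[z]\|\le\delta$ for all $z\in\R^n$. Then for all $u,v\in\R^n$,
\[
\|\Pj_A[u]-\Pj_B[v]\|^2\le\|u-v\|^2+\delta^2.
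\]
\end{lemma}
\begin{proof}
Let $a=\Pj_A[u]$, $r=\Pj_B[v]$, and $z_t=a+t(u-a)$ for $t>0$. By Lemma~\ref{basic}(a), $\Pj_A[z_t]=a$. Hence $b_t=\Pj_B[z_t]$ satisfies $\|b_t-a\|\le\delta$. The same lemma gives
\[
0\le\tfrac1t\langle z_t-b_t,\,b_t-r\rangle=\big\langle u-a+\tfrac1t(a-b_t),\,b_t-r\big\rangle.
\]
Let $b\in B$ be a limit point of $b_t$ as $t\to\infty$. Then $\|b-a\|\le\delta$ and $\langle u-a,b-r\rangle\ge0$. Also $\langle v-r,b-r\rangle\le0$, since $b\in B$. So $h=(u-a)-(v-r)$ satisfies $\langle h,b-r\rangle\ge0$, and thus $\langle h,a-r\rangle\ge-\delta\|h\|$. Consequently
\[
\|u-v\|^2=\|a-r+h\|^2\ge\|a-r\|^2-2\delta\|h\|+\|h\|^2\ge\|a-r\|^2-\delta^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{wide}
Proposition~\ref{exist}, Theorem~\ref{main} and Corollary~\ref{cor} remain true when $\beta$ is replaced by $\hat\beta\triangleq\sqrt{\gamma^2+\theta^2}$, also in the definition of $q$. Moreover, $\hat\beta<1$ if and only if
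\[
\gamma<\frac\mu L\qquad\text{and}\qquad\Big|\eta-\frac\mu{L^2}\Big|<\frac{\sqrt{\mu^2-L^2\gamma^2}}{L^2}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{pyth} to the sets $K(x),K(z)$ and the points $S(x),S(z)$, with $\delta=\gamma\|x-z\|$. This shows that the map $\Phi$ from the proof of Proposition~\ref{exist} is $\hat\beta$-Lipschitz, which gives that proposition. Next, $\Phi(x^*)=x^*$, and $\|y_k-\Phi(x_k)\|\le\eta\|w_k\|+\|e_k\|$ because projections are $1$-Lipschitz. So \eqref{step} holds with $\hat\beta$, and the remaining arguments are unchanged. The last claim follows from \eqref{square}.
\end{proof}

The range in \cite{AOJ} is $\gamma<1-\sqrt{1-\mu^2/L^2}$, a threshold close to $\mu^2/(2L^2)$ when $\mu/L$ is small. The condition $\gamma<\mu/L$ is due to Nesterov and Scrimali \cite{NS}. They proved unique solvability under it and gave a method that approximately solves a variational inequality at each outer step. Theorem~\ref{wide} covers the same range with one projection per step. For $\mu<L$, Wachsmuth \cite[Theorem 3.6]{W} showed that unique solvability can fail at $\gamma=\mu/L$, with the sets $K(x)$ being translates of a line in the plane.

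\section{CONCLUDING REMARKS}\label{sec:end}
The error bound for Inexact-VR-SQVI follows from testing the quasi-variational inequality at one point and using the bound itself as the induction hypothesis. With Lemma~\ref{pyth}, the same induction gives a linear rate and $\mathcal O(1/\epsilon^2)$ sample complexity for every $\gamma<\mu/L$. A natural next question is whether that lemma also enlarges the admissible range for the extragradient scheme of \cite{AJ}.

\end{document}
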